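# Every Meaning-Dependent Judge Has an Explicit Minimax Rate for Semantic Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

The semantic entropy of a language model must be inferred from a fallible judge that compares $n$ sampled answers in pairs. In the model of Yu and Liu, the judge accepts a pair with probability $q+\Delta w_c$ if both answers have meaning $c$, and with probability $q$ otherwise. They found the minimax rate for almost every profile $w$ on $K$ meanings, when $q$ stays away from $0$ and $1$ and $n\Delta^2$ is polynomially small. We find it for every nonconstant profile.

Put $\delta=n\Delta^2/(q(1-q))$ and $N_v=n\delta^{v-1}$. Let $m$ be the greatest length of a sign-alternating subsequence of partial sums of the numbers $\pm1/w_c$, over all orderings. Apart from two exceptional classes of profiles, the minimax squared risk has order $\min\{1,N_m^{-1/m}\}$, and every $m$ from $K+1$ to $2K-1$ occurs. On the first exceptional class the risk has order one. On the second it has order $\min\{1,N_{2K-2}^{-1/(2K-2)}+N_{2K-1}^{-1}\}$. These rates hold for all $\delta\le1/300$ and $nq(1-q)\ge1$. They follow from a two-sided risk bound whose constants depend on $K$ alone.

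## 1 Introduction

Semantic entropy quantifies a language model's uncertainty by the entropy of the meanings of its answers (Kuhn et al., 2023; Farquhar et al., 2024). The meanings are seen only through a judge that tests pairs of answers for equivalence. Yu and Liu (2026a) let the judge have a known sensitivity $w_c$ for each of $K$ meanings. Their main theorem gives the minimax squared risk $\min\{1,N_{2K-1}^{-1/(2K-1)}\}$ under two hypotheses on $w$: the numbers $1/w_c$ have distinct subset sums, and a reflected moment-matching pair with a first-order entropy gap exists (their Condition W).

These hypotheses hold almost everywhere, but the first fails as soon as two meanings are recognized equally well. The theorem also requires $q$ to be bounded away from $0$ and $1$, and $n\Delta^2\le n^{-\kappa}$ for a fixed $\kappa>0$.

We remove both hypotheses and determine the rate for every nonconstant $w$ (Theorem 1). The excluded profiles can be much easier or much harder than the generic ones (Table 1). The new theorem also holds up to a constant signal-to-noise ratio, and for verdict graphs of bounded average degree.

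**Table 1.** Three meanings. The last column refers to fixed $q$ and $\Delta=n^{-\beta}$.

| profile, up to scale | minimax risk | consistency |
|---|---|---|
| $(1,1,1)$ (Yu and Liu, 2026b) | $\min\{1,N_3^{-1/2}\}$ | $\beta<3/4$ |
| $(1,2,4)$ (Yu and Liu, 2026a) | $\min\{1,N_5^{-1/5}\}$ | $\beta<5/8$ |
| $(1,1,2)$ and $(3,3,2)$ (Theorem 1) | $\min\{1,N_5^{-1/5}\}$ | $\beta<5/8$ |
| $(3,3,1)$ (Theorem 1) | $\min\{1,N_4^{-1/4}\}$ | $\beta<2/3$ |
| $(2,2,1)$ and $(6,3,2)$ (Theorem 1) | $1$ | for no $\beta>1/2$ |

### 1.1 Why the Rate Depends on the Profile

A weak judge reveals the moments of a measure with masses $a_c=1/w_c$ at the locations $w_c\theta_c$, where $\theta$ is the distribution of meanings. Subtract the distribution functions of two such measures. The result is a walk that takes each of the steps $\pm a_c$ once. Matching many moments forces this walk to change sign often, and conversely every alternating pattern can be realized with matching moments. The exponent is therefore the solution of a finite problem about orderings.

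Two things can interfere. Groups of meanings with equal total mass can trade places without changing any moment, while the entropy changes. It can also happen that the entropy gap vanishes to first order on every pair that matches the most moments. We show that the latter requires the largest possible alternation, and we compute its effect.

### 1.2 Contributions

1. The minimax rate for every nonconstant profile, and the consistency threshold for every such profile that is not resonant (Theorem 1, Corollary 1).
2. Upper and lower risk bounds that are uniform over all profiles, including profiles that vary with $n$ (Theorem 2).
3. An entropy modulus that needs no subset-sum gap, and witnesses showing that it is sharp (Theorems 3 and 4).
4. An explicit bound on the Kullback–Leibler divergence between any two models, with no path joining them (Theorem 5).

### 1.3 Organization

Sections 2 and 3 give the definitions and results. Sections 4 and 5 derive the upper and lower bounds from statements proved in Appendices A–F. Section 6 reviews earlier work, and Section 7 says what remains open.

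## 2 Setup

### 2.1 Model

Fix $K\ge2$ and let $\Theta_K$ be the closed probability simplex on $[K]$. The meanings $Z_1,\dots,Z_n$ are independent with law $\theta\in\Theta_K$. We observe conditionally independent verdicts
$$
A_{ij}\mid Z\sim\mathrm{Bern}(q+\Delta g_{ij}),\qquad g_{ij}:=w_{Z_i}\mathbf 1\{Z_i=Z_j\},\qquad i<j, \tag{1}
$$
and write $P_\theta$ for their law. The parameters $q\in(0,1)$, $\Delta\in(0,1-q]$ and $w\in(0,1]^K$ are known. Any positive profile can be brought into this range by rescaling $\Delta$. With $H(\theta):=-\sum_c\theta_c\log\theta_c$, the minimax risk over possibly randomized estimators is
$$
R_n^*(w):=\inf_{\widehat H}\sup_{\theta\in\Theta_K}\mathbb E_\theta(\widehat H-H(\theta))^2 .
$$

Put $\sigma^2:=\Delta^2/(q(1-q))$, $\delta:=n\sigma^2$ and $N_v:=n\delta^{v-1}$. The *weak window* is
$$
n\ge4K,\qquad nq(1-q)\ge1,\qquad\delta\le1/300. \tag{A}
$$
For $q$ bounded away from $0$ and $1$, our $N_v$ agrees up to constants with that of Yu and Liu (2026a), and (A) contains each of their polynomial windows for large $n$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $(K,w)$.

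### 2.2 Weighted Tree Moments

Following Yu and Liu (2026a), let $a_c:=1/w_c$, $\mu:=1/\sum_ca_c$ and $u_c:=w_c\theta_c\in[0,1]$. For $x\in\mathbb R^K$ let
$$
X_d(x):=\sum_ca_cx_c^d,\qquad\ell(x):=-\sum_ca_cx_c\log a_c .
$$
The weighted tree moments are $S_v(\theta):=X_v(u)=\sum_cw_c^{v-1}\theta_c^v$. Neither $S_0$ nor $S_1=1$ depends on $\theta$. With $h(\xi):=-\xi\log\xi$,
$$
H(\theta)=\ell(u)+\sum_ca_ch(u_c). \tag{2}
$$
For two distributions we write
$$
\epsilon_j:=\max_{2\le v\le j}|S_v(\theta)-S_v(\theta')|,\qquad D(\theta,\theta'):=\max_{2\le v\le2K-1}N_v\big(S_v(\theta)-S_v(\theta')\big)^2 .
$$
Under (A), $N_v$ decreases in $v$, so $N_j\epsilon_j^2\le D$ for $j\le2K-1$.

### 2.3 Alternation, Witnesses and Resonance

A *walk* is an ordering $b=(b_1,\dots,b_{2K})$ of the $2K$ *steps* $\pm a_1,\dots,\pm a_K$. Its *heights* are $B_i:=b_1+\dots+b_i$ for $1\le i\le2K-1$. Its *alternation* is the greatest length of a subsequence of nonzero heights with alternating signs. The *alternation number* $m=m(w)$ is the largest alternation of a walk. A walk with alternation $2K-1$ is *fully alternating*.

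A *witness of order $j$* is a pair $x,y\in\mathbb R^K$ such that
$$
X_d(x)=X_d(y)\quad(1\le d<j),\qquad\ell(x)\ne\ell(y).
$$
Condition W asks for a witness of order $2K-1$ with $y=-x$ and distinct coordinates. We impose neither restriction. A nonconstant profile is

- *resonant* if $X_1(\chi)=0$ and $\ell(\chi)\ne0$ for some $\chi\in\{-1,0,1\}^K$;
- *degenerate* if $m=2K-1$ but there is no witness of order $2K-1$;
- *regular* otherwise.

For a resonant profile, $(\chi,-\chi)$ is a witness of every order, so the three classes are disjoint. These notions are invariant under rescaling $w$, and examples are given up to scale.

## 3 Main Results

**Theorem 1 (Minimax Rate).** *Let $w$ be nonconstant and $m=m(w)$. Uniformly over the window* (A),
$$
R_n^*(w)\asymp
\begin{cases}
\min\{1,\ N_m^{-1/m}\}&\text{if $w$ is regular},\\[2pt]
\min\{1,\ N_{2K-2}^{-1/(2K-2)}+N_{2K-1}^{-1}\}&\text{if $w$ is degenerate},\\[2pt]
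1&\text{if $w$ is resonant}.
\end{cases}
$$

The only profiles left out are the constant ones. For these and $K\ge3$, Yu and Liu (2026b, Cor. 1) proved the rate $\min\{1,N_K^{-1/(K-1)}\}$ on polynomial windows, with $q$ bounded away from $0$ and $1$.

**Corollary 1 (Consistency Threshold).** *Let $w$ be regular or degenerate, and let $(q_n,\Delta_n)$ be any sequence of channels with $nq_n(1-q_n)\ge1$. Then $R_n^*(w)\to0$ if and only if $N_m\to\infty$. For fixed $q$ and $\Delta_n=n^{-\beta}$, this means $\beta<m/(2m-2)$.*

### 3.1 Which Rates Occur

**Proposition 1 (Evaluating the Exponent).** *Let $w$ be nonconstant, and let $k$ meanings share the largest sensitivity.*

- (a) *There is a witness of order $2K-k$, and $2K-k\le m\le2K-1$. In particular, a nonresonant profile with $k=1$ is regular with $m=2K-1$.*
- (b) *If no sum $X_1(\chi)$ with $\chi\in\{-1,0,1\}^K$ lies in $(0,\min_ca_c)$, then $m=2K-k$. Each value $K+1,\dots,2K-1$ of $m$ is taken by a regular profile.*
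- (c) *Let $K=3$ and $a_1\le a_2\le a_3$. The profile is resonant if $a_3=a_1+a_2$ and regular otherwise. A regular profile has $m=4$ if $a_1=a_2<a_3/2$, and $m=5$ otherwise.*
- (d) *Degenerate profiles exist for $K=7$.*

Distinct subset sums imply $k=1$ and exclude resonance. Theorem 1 therefore contains the rate of Yu and Liu (2026a), and shows that it holds without Condition W.

### 3.2 Uniformity in the Profile

The rate is a discontinuous function of $w$, so the constants of Theorem 1 must depend on $w$. The constants of the next theorem do not. For $t>0$ put
$$
\Psi(t):=\sup_{\theta,\theta'\in\Theta_K}\big(H(\theta)-H(\theta')\big)^2e^{-tD(\theta,\theta')}.
$$

**Theorem 2 (Uniform Risk Bound).** *There is a constant $C$, depending only on $K$, such that under* (A) *and for every $w\in(0,1]^K$,*
$$
\tfrac19\Psi(C)\le R_n^*(w)\le C\,\Psi(1/C).
$$

## 4 The Upper Bound

Like Yu and Liu (2026a), we estimate the moments from stars and then fit a distribution. Theorem 2 needs exponential tails. We obtain them by combining medians of means at all confidence levels, as in Devroye et al. (2016).

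**Algorithm 1 (Median-of-Stars Estimator).**

1. Call the first $n_1:=\lfloor n/2\rfloor$ answers centers and the others leaves. For a center $i$ and $2\le v\le2K-1$, let $Y_{v,i}$ be the average of $\prod_{j\in T}\big((A_{ij}-q)/\Delta\big)$ over all sets $T$ of $v-1$ leaves.
2. For $1\le l\le n_1$, form $l$ disjoint groups of $\lfloor n_1/l\rfloor$ centers. Let $\widehat S_{v,l}$ be a median of the group means of the $Y_{v,i}$.
3. For $\vartheta\in\Theta_K$, let $L(\vartheta)$ be the largest $l$ such that $|\widehat S_{v,l}-S_v(\vartheta)|>C_0\sqrt{l/N_v}$ for some $v$, or $0$ if there is none.
4. Return $H(\widehat\theta)$, where $\widehat\theta$ minimizes $L$.

**Lemma 1 (Star Statistics).** *There are $C_0$ and $C$, depending only on $K$, such that under* (A), *$\mathbb E_\theta\exp\big(D(\widehat\theta,\theta)/C\big)\le C$ for all $w$ and $\theta$.*

**Theorem 3 (Entropy Modulus).** *If $w$ is regular or degenerate, then $|H(\theta)-H(\theta')|\lesssim\epsilon_m^{1/m}$ for all $\theta,\theta'\in\Theta_K$. If $w$ is degenerate, then also $|H(\theta)-H(\theta')|\lesssim\epsilon_{m-1}^{1/(m-1)}+\epsilon_m$.*

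Theorem 3 is proved in Appendix B and Lemma 1 in Appendix C.

*Proof of the upper bounds in Theorems 1 and 2.* By definition,
$$
(H(\widehat\theta)-H(\theta))^2\le\Psi(1/C)\,e^{D(\widehat\theta,\theta)/C}.
$$
Lemma 1 then gives the upper bound of Theorem 2. For Theorem 1, insert Theorem 3 and $\epsilon_j^2\le D/N_j$ into $\Psi$, and use that $D^{1/j}e^{-D/C}$ is bounded. The bounds of order one follow from $0\le H\le\log K$. ∎

## 5 The Lower Bound

### 5.1 Two Points

Let $j\ge2$, and fix $x,y$ with $X_d(x)=X_d(y)$ for $1\le d<j$. A common translation preserves these equalities and $\ell(x)-\ell(y)$, so we may assume $X_1(x)=X_1(y)=0$. For small $s>0$, the vectors
$$
\theta_c=a_c(\mu+sx_c),\qquad\theta'_c=a_c(\mu+sy_c)
$$
lie in $\Theta_K$. By the binomial theorem, their moments of order below $j$ agree and each higher moment differs by $O(s^j)$. Hence $D(\theta,\theta')\lesssim N_js^{2j}$. Expanding $h$ at $\mu$ in (2) gives
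$$
H(\theta)-H(\theta')=s\big(\ell(x)-\ell(y)\big)+\frac{h^{(j)}(\mu)}{j!}\big(X_j(x)-X_j(y)\big)s^j+O(s^{j+1}), \tag{3}
$$
and $h^{(j)}(\mu)\ne0$.

### 5.2 Witnesses for Every Profile

**Theorem 4 (Witnesses).** *Every nonconstant profile has a witness of order $\min\{m,2K-2\}$.*

Pairs with matching moments come from the Borsuk–Ulam theorem. The difficulty is to rule out that $\ell(x)=\ell(y)$ for all of them. Appendix D shows that for $m\le2K-2$ this would force an optimal walk to consist of mirror-image blocks, which can be rearranged into a better walk.

### 5.3 The Information Between Two Models

**Theorem 5 (Information Inequality).** *Assume* (A). *Let $P,P'$ be the laws* (1) *for $(\theta,w)$ and $(\theta',w')$, with the same $q$ and $\Delta$. Let $S_v,S'_v$ be their weighted tree moments. Then*
$$
\mathrm{KL}(P\|P')\le15\max\Big\{\delta,\ n\sup_{v\ge2}(240\delta)^{v-1}(S_v-S'_v)^2\Big\}. \tag{4}
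$$
*If $w=w'$, then $\mathrm{KL}(P\|P')\le15\delta+CD(\theta,\theta')$, where $C$ depends only on $K$.*

The proof, in Appendix E, reveals the verdicts one at a time and compares the two models' predictions of the next one. These predictions belong to a family of posterior moments that is closed under deleting an answer, up to a small error.

*Proof of the lower bounds in Theorems 1 and 2.* The risks of any estimator at $\theta$ and $\theta'$ sum to at least
$$
\tfrac12(H(\theta)-H(\theta'))^2\sum_A\min\{P_\theta(A),P_{\theta'}(A)\}.
$$
By the Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6), the last sum is at least $\frac12e^{-\mathrm{KL}(P_\theta\|P_{\theta'})}$. Theorem 5 and $e^{-15\delta}/8\ge1/9$ give the lower bound of Theorem 2.

Given a witness of order $j$, take $s=\min\{s_0,N_j^{-1/(2j)}\}$ in Section 5.1, with $s_0$ a small constant. Then $D\lesssim1$, and (3) yields
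$$
R_n^*(w)\gtrsim\min\{1,N_j^{-1/j}\}.
$$
A regular profile has a witness of order $m$, by Theorem 4 if $m\le2K-2$ and by definition otherwise. This settles the regular case.

For a degenerate profile, Theorem 4 gives the term in $N_{2K-2}$. Lemma 3 in Appendix A gives a pair that matches all moments of order below $m=2K-1$ and has $X_m(x)\ne X_m(y)$. Its entropy gap has order $s^m$ by (3). The same choice of $s$ gives $R_n^*(w)\gtrsim\min\{1,N_m^{-1}\}$.

For a resonant profile, take $(x,y)=(\chi,-\chi)$ and $s=\mu/2$. The measures $\sum_ca_c\delta_{u_c}$ of the two distributions coincide. Thus $D=0$, while by (2) the entropies differ by $\mu\ell(\chi)\ne0$. ∎

## 6 Related Work

### 6.1 Semantic Entropy and Weak Judges

The closest work is Yu and Liu (2026a). From it we take the model, the weighted moments, the star statistics and the location of the hard instances near $\theta\propto1/w$. We also use its observation that the two distribution functions differ by signed subset sums of the masses. Its lower bound expands the Fisher information along a path to finite order, which is why it needs a polynomial window.

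Yu and Liu (2026b) treat the homogeneous judge, and report a concurrent result on the whole weak window for three meanings. Liu et al. (2026a) study three meanings under pair-dependent errors, for a class of channels that excludes (1). They find risk terms that decay exponentially, as terms in $\Psi$ can. Liu et al. (2026b) add answer-level effects. The matching rates in these last two papers are proved on polynomial windows.

### 6.2 Moment Methods for Mixtures

The exponent $1/(2K-1)$ is familiar from mixtures with unknown weights (Heinrich and Kahn, 2018; Wu and Yang, 2020). Lemma 2 is the sign-polynomial argument of Wu and Yang. Lemma 3 adapts Pinkus's (1976) proof of the Hobby–Rice theorem to prescribed unequal heights. What is new here is the alternation number as the exponent for known masses, and the analysis of the entropy on the extremal pairs.

### 6.3 Cavity Recursions

Deleting a vertex to obtain a recursion is the idea of the cavity method (Mézard and Montanari, 2009). Solving a hierarchy of correlation functions in a weighted supremum norm follows the classical treatment of the Kirkwood–Salsburg equations (Ruelle, 1969). Appendix E applies both ideas to the mean squared difference between two posteriors.

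## 7 Conclusion

Every meaning-dependent judge is regular, degenerate or resonant, and Theorem 1 gives the minimax rate in each case. Outside resonance, the generic rate can fail only when the largest sensitivity is tied.

### 7.1 Limitations

The constant $1/300$ is not optimized, and we claim no matching rates for stronger judges. Theorem 2 describes the transitions between the classes only through a supremum, with different constants in its two exponents. The number of meanings is fixed. We do not analyze the running time of Algorithm 1.

### 7.2 Outlook

Theorem 5 also bears on unknown sensitivities. At $\theta=\mu a$ we have $S_v=\mu^{v-1}$, so two profiles with the same $\mu$ give laws within divergence $15\delta$. By strict concavity, every nonempty open set of profiles contains two such profiles with different values of $H(\mu a)$. If $w$ is known only to lie in that set, the risk therefore stays bounded below throughout (A). It would be useful to know how many calibration pairs restore the rates of Theorem 1.

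# Appendix

## A Notation and General Tools

Given $x,y\in\mathbb R^K$, attach the *node* $x_c$ to the step $+a_c$ and the node $y_c$ to the step $-a_c$. For any walk $b$, this identifies pairs $(x,y)$ with vectors $z\in\mathbb R^{2K}$, and
$$
X_d(x)-X_d(y)=\sum_ib_iz_i^d,\qquad\ell(x)-\ell(y)=-\sum_ib_iz_i\log|b_i|. \tag{5}
$$
Put $\chi_c(\xi):=\mathbf 1\{x_c\le\xi\}-\mathbf 1\{y_c\le\xi\}$ and $G(\xi):=X_1(\chi(\xi))$. For $d\ge1$,
$$
X_d(x)-X_d(y)=-d\int\xi^{d-1}G(\xi)\,\mathrm d\xi,\qquad\ell(x)-\ell(y)=-\int\ell(\chi(\xi))\,\mathrm d\xi. \tag{6}
$$
If $b$ lists the nodes in increasing order, then $G=B_i$ on $[z_i,z_{i+1})$. Hence $G$ has at most $m-1$ sign changes.

**Lemma 2 (Sign Changes).** *Let $f$ be bounded and piecewise continuous on $[0,1]$, with at most $r$ sign changes. If $|\int\xi^df|\le\epsilon$ for $0\le d\le r$, then for every $s>0$,*
$$
\|f\|_1\le2rs\|f\|_\infty+2^r\epsilon s^{-r}.
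$$
*In particular, $f=0$ almost everywhere if $\epsilon=0$.*

*Proof.* Choose $p(\xi)=\pm\prod_{i=1}^r(\xi-t_i)$ with $t_i\in[0,1]$ and $pf\ge0$, placing unused roots at $0$. The absolute values of its coefficients sum to at most $2^r$, so $\int|p||f|\le2^r\epsilon$. Outside a set of measure at most $2rs$ we have $|p|\ge s^r$. ∎

**Lemma 3 (Realization).** *Let $j\ge2$, and let $B_{i_1},\dots,B_{i_j}$, with $i_1<\dots<i_j$, be nonzero heights of a walk that alternate in sign. There are nodes $0=z_1\le\dots\le z_{2K}=1$, with $z_i<z_{i+1}$ exactly for $i\in\{i_1,\dots,i_j\}$, such that $\sum_ib_iz_i^d$ vanishes for $d<j$ and not for $d=j$.*

*Proof.* For a unit vector $\omega\in\mathbb R^j$, cut $[0,1]$ into consecutive intervals of lengths $\omega_1^2,\dots,\omega_j^2$. Let $f_\omega$ equal $\mathrm{sgn}(\omega_l)|B_{i_l}|$ on the $l$-th interval. The map $\omega\mapsto(\int\xi^df_\omega)_{d=0}^{j-2}$ is continuous and odd, so it has a zero by the Borsuk–Ulam theorem.

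At this zero, $f_\omega$ has at least $j-1$ sign changes by Lemma 2. So all the $\omega_l$ are nonzero and their signs alternate. After replacing $\omega$ by $-\omega$ if necessary, $f_\omega$ is the function $G$ of the required nodes, and (6) applies. Finally $\int\xi^{j-1}G\ne0$, again by Lemma 2. ∎

We call such nodes a *realization* of the selected heights.

## B The Entropy Modulus

This appendix proves Theorem 3. Let $G$ and $\chi$ belong to the pair $(u,u')$.

### B.1 The General Bound

We prove that for $2\le j\le m$,
$$
G\text{ has at most }j-1\text{ sign changes}\quad\Longrightarrow\quad\|G\|_1+|H(\theta)-H(\theta')|\lesssim\epsilon_j^{1/j}. \tag{7}
$$
The case $j=m$ is the first claim of the theorem.

Fix $s>\epsilon_j^{1/j}$. Since $|G|\le1/\mu$, Lemma 2 and (6) give $\|G\|_1\lesssim s$. The profile is not resonant, so $|\ell(\chi)|\lesssim|X_1(\chi)|$ on the finite set $\{-1,0,1\}^K$. By (6),
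$$
|\ell(u)-\ell(u')|\lesssim\|G\|_1\lesssim s.
$$

For the other term of (2), let $\Gamma(\xi):=\int_0^\xi G$. Then $\Gamma(0)=\Gamma(1)=0$ and $|\Gamma(\xi)|\lesssim\min\{\xi,s\}$. If $\Gamma$ takes alternating signs at $r+1$ points, its increments over $r+2$ consecutive intervals alternate in sign. Hence $\Gamma$ has at most $j-2$ sign changes. Integration by parts gives $|\int\xi^d\Gamma|\le\epsilon_j$ for $d\le j-2$, so Lemma 2 gives $\|\Gamma\|_1\lesssim s^2$. Therefore
$$
\Big|\sum_ca_c\big(h(u_c)-h(u'_c)\big)\Big|=\Big|\int_0^1(1+\log\xi)G(\xi)\,\mathrm d\xi\Big|=\Big|\int_0^1\frac{\Gamma(\xi)}\xi\,\mathrm d\xi\Big|\lesssim s+\frac{\|\Gamma\|_1}s\lesssim s .
$$
Letting $s\downarrow\epsilon_j^{1/j}$ proves (7).

### B.2 Degenerate Profiles

Now $m=2K-1$. If $G$ has at most $m-2$ sign changes, (7) gives the claim. Otherwise the nodes $z_1<\dots<z_{2K}$ are distinct and their walk $b$ is fully alternating. There are finitely many walks, so we may fix $b$. On the compact set $\{0=\zeta_1\le\dots\le\zeta_{2K}=1\}$ define
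$$
\Lambda(\zeta):=\Big(\sum_ib_i\zeta_i^d\Big)_{d=1}^{m-1},\qquad\lambda(\zeta):=\sum_ib_i\zeta_i\log|b_i| .
$$

At a zero of $\Lambda$ the nodes are distinct, by Lemma 2. The Jacobian of $\Lambda$ in the $m-1$ free coordinates is a scaled Vandermonde matrix, so it is nonsingular there. By degeneracy, $\lambda$ vanishes there too. Thus $|\lambda|\lesssim\|\Lambda\|$ near each zero. By compactness, $|\lambda|\lesssim\min\{1,\|\Lambda\|\}$ everywhere.

Put $s:=z_{2K}-z_1\le1$ and $\zeta_i:=(z_i-z_1)/s$. The binomial theorem gives $\|\Lambda(\zeta)\|\lesssim\epsilon_{m-1}s^{1-m}$. Hence
$$
|\ell(u)-\ell(u')|=s|\lambda(\zeta)|\lesssim\min\{s,\epsilon_{m-1}s^{2-m}\}\le\epsilon_{m-1}^{1/(m-1)}.
$$

All heights of $b$ are nonzero, so $s\lesssim\|G\|_1\lesssim\epsilon_m^{1/m}$ by (7). Moreover $\mu$ is a weighted mean of the $u_c$, so it lies in $[z_1,z_{2K}]$. If $s\le\mu/2$, a Taylor expansion of $h$ at $\mu$ gives
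$$
\Big|\sum_ca_c\big(h(u_c)-h(u'_c)\big)\Big|\lesssim\epsilon_{m-1}+s^m\lesssim\epsilon_m .
$$
If $s>\mu/2$, the same bound holds because $h$ is bounded. Now apply (2). ∎

## C Moment Statistics

This appendix proves Lemma 1. Put $\varepsilon_{ij}:=\Delta(A_{ij}-q)/(q(1-q))$. Given $Z$, the verdict $A_{ij}$ has density $1+g_{ij}\varepsilon_{ij}$ with respect to $\mathrm{Bern}(q)$. Under (A),
$$
|\varepsilon_{ij}|\le\frac{\Delta}{q(1-q)}=\sqrt{\frac{\delta}{nq(1-q)}}\le\frac12. \tag{8}
$$
So given $Z$, the variable $(A_{ij}-q)/\Delta$ has mean $g_{ij}\in[0,1]$ and second moment at most $3n/(2\delta)$.

Two independent uniform sets of $v-1$ leaves share exactly $r$ leaves with probability at most $\binom{v-1}r(2v/n)^r$. Summing over $r$,
$$
\mathbb E[Y_{v,i}^2\mid Z]\le(1+3v/\delta)^{v-1}\le(4v/\delta)^{v-1}.
$$

Given only the meanings of the leaves, the $Y_{v,i}$ are i.i.d. over $i$. Their mean $\bar S_v$ is the average over $T$ of
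$$
\sum_c\theta_cw_c^{v-1}\mathbf 1\{Z_j=c\text{ for all }j\in T\}\in[0,1],
$$
and $\mathbb E\bar S_v=S_v(\theta)$.

Each group has at least $n/(6l)$ centers. By Chebyshev's inequality, there is $C_1=C_1(K)$ such that a group mean is within $C_1\sqrt{l/N_v}$ of $\bar S_v$ with conditional probability at least $3/4$. By Hoeffding's inequality, the median is that close except with probability $e^{-l/8}$. By the bounded differences inequality, $|\bar S_v-S_v(\theta)|\le v\sqrt{l/n}$ except with probability $2e^{-l}$.

Take $C_0:=C_1+2K$. Since $N_v\le n$, a union bound gives
$$
P_\theta(L(\theta)\ge t)\le6K\sum_{l\ge t}e^{-l/8}\qquad(t\ge1).
$$
If $L(\theta)<n_1$, both $\theta$ and $\widehat\theta$ pass the test at level $L(\theta)+1$. Hence
$$
D(\widehat\theta,\theta)\le4C_0^2(L(\theta)+1).
$$
If $L(\theta)=n_1$, this holds because $D\le n$. Thus $\mathbb E_\theta\exp(D(\widehat\theta,\theta)/(64C_0^2))$ is bounded in terms of $K$. ∎

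## D The Witnesses

Let $\alpha:=\min_ca_c$, and number the meanings so that $a_1=\dots=a_k=\alpha$.

### D.1 Proof of Proposition 1(a) and (b)

Consider the following walk. Take the step $\alpha$, then the pair $(-a_c,a_c)$ for each $c>k$, then $-\alpha$. Finish with $k-1$ pairs, alternately $(-\alpha,\alpha)$ and $(\alpha,-\alpha)$. This walk has $2K-k$ nonzero heights, and they alternate in sign.

Their realization has $y_c<x_c$ for every $c>k$. Since $X_1(x)=X_1(y)$,
$$
\ell(x)-\ell(y)=-\sum_{c>k}a_c(x_c-y_c)\log(a_c/\alpha)<0 .
$$
This proves (a).

For any walk, the sequence $0,\mathrm{sgn}B_1,\dots,\mathrm{sgn}B_{2K-1},0$ has total variation at least twice the alternation. Each step contributes at most $2$. A step $\pm\alpha$ contributes $2$ only if it joins two heights of modulus in $(0,\alpha)$. There are $2k$ such steps, so
$$
\text{a walk with alternation above }2K-k\text{ has a height with }0<|B_i|<\alpha. \tag{9}
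$$
Every height has the form $X_1(\chi)$, so the first claim of (b) follows.

For the second claim, let $1\le k\le K-1$. Take $k$ masses equal to $1$ and the others equal to $k+1$. All the sums $X_1(\chi)$ are integers. Such a sum vanishes only if $\chi$ sums to zero on each of the two groups, and then $\ell(\chi)=0$. By (a) and the first claim, the profile is regular with $m=2K-k$. ∎

### D.2 Proof of Theorem 4

Put $j:=\min\{m,2K-2\}$, and suppose that there is no witness of order $j$. By Proposition 1(a), $j>2K-k$. For a walk $b$, let
$$
\mathcal M:=\Big\{z\in\mathbb R^{2K}:\sum_ib_iz_i^d=0\text{ for }1\le d<j\Big\}.
$$
By (5), the function $\sum_ib_iz_i\log|b_i|$ vanishes on $\mathcal M$.

**Step 1: coincident nodes.** At a point of $\mathcal M$ with at least $j-1$ distinct coordinates, the gradients of the constraints are independent. Lagrange multipliers then give a polynomial $p$ with
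$$
\deg p\le j-2,\qquad p(z_i)=\log|b_i|\quad\text{for all }i. \tag{10}
$$
So coincident nodes carry steps of equal modulus.

In a realization of $j$ heights, they cannot carry opposite steps. Otherwise we could move both to the node of a step of another modulus, which exists because $w$ is nonconstant. The new point would lie in $\mathcal M$, have at least $j$ distinct coordinates, and violate (10). Hence:

> In a realization of $j$ alternating heights, coincident nodes carry equal steps.

If $m=2K-1$, realize the heights $B_2,\dots,B_{2K-1}$ of a fully alternating walk. Then $z_1=z_2$, although $b_1$ and $b_2$ have opposite signs. This is a contradiction. From now on $j=m\le2K-2$, and $b$ is a walk with alternation $m$.

**Step 2: blocks.** The nonzero heights form $m$ runs of constant sign. Select one height from each run and realize them. By Step 1, the steps between two consecutive selected heights are equal. The same holds before the first and after the last selected height.

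Suppose that a positive run contains $B_i$ and $B_{i'}$ with $i<i'$. Selecting $B_{i'}$ shows that $b_{i'}>0$. Selecting $B_i$ instead shows that $b_{i'}<0$. The same argument applies to negative runs, so each run consists of one height.

Thus exactly $r:=2K-1-m\ge1$ heights vanish. They cut the walk into $r+1$ *blocks*. Within a block the steps alternate in sign, and $b_i=b_{i+1}$ whenever $B_i=0$.

In the realization, $z_i=z_{i+1}$ exactly when $B_i=0$. Splitting each such pair with velocities $-1$ and $+1$ is a direction tangent to $\mathcal M$. Since $\mathcal M$ is a manifold near this point, it contains a point with $z_1<\dots<z_{2K}$.

**Step 3: a flow.** Put $\Pi(\xi):=\prod_i(\xi-z_i)$. Starting from the point just found, solve
$$
\dot z_i=\frac1{b_i\Pi'(z_i)}
$$
for times $t$ near $0$. The flow stays in $\mathcal M$, because $\sum_iz_i^d/\Pi'(z_i)=0$ for $0\le d\le2K-2$. Define
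$$
\Phi(\xi):=\sum_ib_i\log|\xi-z_i|,\qquad\rho:=\Pi\,\partial_\xi\Phi .
$$

The moment conditions give $\partial_\xi\Phi=O(|\xi|^{-m-1})$ at infinity. So $\rho$ is a nonzero polynomial of degree at most $r$. It has a root in each of the $r$ gaps between blocks, since the two adjacent steps are equal. These roots are therefore simple, and there are no others.

We have $\dot z_i=1/\rho(z_i)$, and partial fractions give $\partial_t\Phi=-1/\Pi$. The polynomial $p$ of (10) interpolates fixed values at distinct nodes, so it is smooth in $t$. Differentiating (10) shows that $\rho\,\partial_tp+\partial_\xi p$ vanishes at all $2K$ nodes. Its degree is at most $r+m-2=2K-3$. Hence
$$
\rho\,\partial_tp+\partial_\xi p=0,\qquad\rho\,\partial_t\Phi+\partial_\xi\Phi=0 .
$$
So, away from the roots of $\rho$, the function $p$ is constant along the level curves of $\Phi$ in the $(t,\xi)$ plane.

**Step 4: adjacent blocks are mirror images.** Fix a gap $(z_i,z_{i+1})$ between two blocks. By symmetry, assume $b_i=b_{i+1}>0$. On this gap, $\Phi$ rises from $-\infty$ to a maximum $\phi(t)$ at the root $\xi_*$ of $\rho$, and then falls to $-\infty$. For $\tau<\phi(t)$, let $\xi_-(t,\tau)<\xi_+(t,\tau)$ be the two solutions of $\Phi=\tau$ in the gap. By Step 3, $p(\xi_\pm)$ does not depend on $t$.

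We have $\dot\phi=-1/\Pi(\xi_*)\ne0$. So for $\tau$ slightly below $\phi(0)$, the two solutions merge at a small positive or negative time. It follows that $p(\xi_-)=p(\xi_+)$ at $t=0$ for these $\tau$.

Now freeze $t=0$. The decreasing analytic map $\iota:\xi_-\mapsto\xi_+$ preserves $\Phi$. By analyticity it preserves $p$ on all of $(z_i,\xi_*)$. We continue $\iota$ outward, node by node.

Suppose that $\iota(\xi)\to z_{i+1+l}$ as $\xi\downarrow z_{i-l}$, which holds for $l=0$. Since $\iota$ preserves $p$, (10) gives $|b_{i-l}|=|b_{i+1+l}|$. Since it preserves $\Phi$, these two steps also have the same sign. Call their common value $b_*$.

At either node $z$, the function $\mathrm{sgn}(\xi-z)e^{\Phi(\xi)/b_*}$ is an analytic local coordinate. In these coordinates $\iota$ is multiplication by $-1$. So $\iota$ extends analytically through the node, and it still preserves $\Phi$ and $p$. Between consecutive nodes of one block, $\Phi$ is an analytic diffeomorphism onto $\mathbb R$. Hence $\iota$ extends to the next pair of nodes, unless one of the two blocks has ended.

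A block ends exactly when the steps traversed in it sum to zero. These sums are equal on the two sides, so the two blocks end together. They therefore consist of the same steps in reverse order.

**Step 5: rearrangement.** All blocks now have the same multiset of steps. The multiset of all steps is symmetric under negation, so that of each block is too. By (9), some block contains a height with $0<|B_i|<\alpha$.

Keep this block, and group all other steps into opposite pairs. Insert these pairs at that height, beginning each with the step whose sign is opposite to that of $B_i$. Every inserted step crosses zero strictly, so the new walk is fully alternating. This contradicts $m\le2K-2$. ∎

## E The Information Inequality

This appendix proves Theorem 5. Let $Q$ be the law of independent $\mathrm{Bern}(q)$ verdicts. Under $Q$, the variables $\varepsilon_{ij}$ of Appendix C have mean zero and variance $\sigma^2$. By (8), $\mathbb E_P\varepsilon_{ij}^2\le\frac32\sigma^2$.

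### E.1 Posterior Moments

For a set $F$ of pairs, let $\langle\cdot\rangle_F$ be the posterior expectation over $Z$ given $A_F=(A_e)_{e\in F}$ in the model $(\theta,w)$. For an integer $p\ge0$ and $I\subseteq[n]$ with $p+|I|\ge1$, define
$$
M_F(p,I):=\sum_c\theta_c^p\,w_c^{p+|I|-1}\big\langle\mathbf 1\{Z_j=c\text{ for all }j\in I\}\big\rangle_F\in[0,1],
$$
with $0^0:=1$. Then $M_F(p,\emptyset)=S_p$ and $M_F(0,\{i,j\})=\langle g_{ij}\rangle_F$.

A prime marks the corresponding function of the same verdicts, computed in the model $(\theta',w')$. Put
$$
\mathcal E(p,r):=\max_{F,\ |I|=r}\mathbb E_P\big(M_F(p,I)-M'_F(p,I)\big)^2 .
$$

Reveal the verdicts in a fixed order. Given the earlier verdicts $A_F$, the verdict on the next pair $e$ is Bernoulli with parameter $\pi=q+\Delta M_F(0,e)$ under $P$, and with the corresponding parameter $\pi'$ under $P'$. The divergence between these two laws is at most $(\pi-\pi')^2/(\pi'(1-\pi'))$. By (8), $\pi'(1-\pi')\ge q(1-q)/2$. The chain rule gives
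$$
\mathrm{KL}(P\|P')\le\binom n2\,2\sigma^2\,\mathcal E(0,2)\le n\delta\,\mathcal E(0,2). \tag{11}
$$

### E.2 Deleting an Answer

We claim that for $p\ge0$ and $1\le r\le n$,
$$
\mathcal E(p,r)\le3r^2\sigma^2+5\sum_{t=0}^{n-r}\frac{(4\delta)^t}{t!}\big[\mathcal E(p+1,r-1+t)+\mathcal E(1,t)\big]. \tag{12}
$$
Fix $F$, a set $I$ of size $r$, and $i\in I$.

*Pairs inside $I$.* For a function $f$ of $Z$ with values in $[0,1]$ and a pair $e\notin F$, Bayes' rule gives
$$
\big|\langle f\rangle_{F\cup\{e\}}-\langle f\rangle_F\big|=\frac{|\varepsilon_e|\,\big|\langle fg_e\rangle_F-\langle f\rangle_F\langle g_e\rangle_F\big|}{1+\varepsilon_e\langle g_e\rangle_F}\le\frac{|\varepsilon_e|}2 .
$$
Remove from $F$ the at most $r-1$ pairs that join $i$ to $I$. This changes $M_F(p,I)-M'_F(p,I)$ by a variable whose second moment is at most $\frac32r^2\sigma^2$. Since $(x+y)^2\le2x^2+2y^2$, it suffices to treat sets $F$ with no such pair, and to bound the mean squared difference by $\frac52$ times the sum in (12).

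*An exact identity.* Let $J:=\{j:\{i,j\}\in F\}$, which is now disjoint from $I$. Let $F_0$ consist of the pairs of $F$ that avoid $i$. Write $\varepsilon^T:=\prod_{j\in T}\varepsilon_{ij}$.

Under $\langle\cdot\rangle_{F_0}$, the meaning $Z_i$ has law $\theta$ and is independent of the others. Expanding $\prod_{j\in J}(1+g_{ij}\varepsilon_{ij})$ in Bayes' rule therefore gives $M_F(p,I)=U/V$, where
$$
U=\sum_{T\subseteq J}\varepsilon^TM_{F_0}\big(p+1,(I\setminus\{i\})\cup T\big),
$$
$$
V=\Big\langle\prod_{j\in J}(1+g_{ij}\varepsilon_{ij})\Big\rangle_{F_0}=\sum_{T\subseteq J}\varepsilon^TM_{F_0}(1,T).
$$

Under $P$ and given $A_{F_0}$, the verdicts $(A_{ij})_{j\in J}$ have density $V$ with respect to $Q$. Also
$$
\frac UV-\frac{U'}{V'}=\frac{(U-U')-(U'/V')(V-V')}V,\qquad0\le\frac{U'}{V'}\le1 .
$$
With $\mathbb E_Q$ acting only on $(A_{ij})_{j\in J}$, we obtain
$$
\mathbb E_P\big[(M_F(p,I)-M'_F(p,I))^2\mid A_{F_0}\big]\le2\,\mathbb E_Q\frac{(U-U')^2+(V-V')^2}V . \tag{13}
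$$

*A weighted second moment.* Let $g\in[0,1]$ and $c_0,c_1\in\mathbb R$. Writing $c_0+c_1\varepsilon=c_0(1+g\varepsilon)+(c_1-gc_0)\varepsilon$ shows that
$$
\mathbb E_Q\frac{(c_0+c_1\varepsilon)^2}{1+g\varepsilon}\le c_0^2+2\sigma^2(c_1-gc_0)^2\le(1+4\sigma^2)\big(c_0^2+4\sigma^2c_1^2\big).
$$
By Jensen's inequality, $1/V\le\langle\prod_{j\in J}(1+g_{ij}\varepsilon_{ij})^{-1}\rangle_{F_0}$. For each fixed $Z$, apply the last display to the coordinates $j\in J$ in turn. For any coefficients $c_T$ that depend only on $A_{F_0}$, this gives
$$
\mathbb E_Q\frac{(\sum_Tc_T\varepsilon^T)^2}V\le(1+4\sigma^2)^n\sum_T(4\sigma^2)^{|T|}c_T^2\le\frac54\sum_T(4\sigma^2)^{|T|}c_T^2 .
$$
Use this for both terms of (13), and average over $A_{F_0}$. There are at most $n^t/t!$ sets $T$ of size $t$, and (12) follows.

### E.3 Solving the Recursion

Put $\lambda:=1/(240\delta)\ge1$ and
$$
\Omega:=\sup_{p+r\ge1}\frac{\mathcal E(p,r)}{60^r\lambda^{p+r-1}},\qquad\Omega_0:=\sup_{v\ge2}\frac{(S_v-S'_v)^2}{\lambda^{v-1}} .
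$$
Then $\Omega\le1$. For $r=0$, the ratio defining $\Omega$ is at most $\Omega_0$. For $r\ge1$, we use (12) and $4\delta\cdot60\lambda=1$ to bound the ratio by
$$
\frac{3r^2\sigma^2}{60^r}+\frac{10\,\mathrm e}{60}\,\Omega\le\frac{\sigma^2+\Omega}2 .
$$
Hence $\Omega\le\max\{\sigma^2,\Omega_0\}$. By (11),
$$
\mathrm{KL}(P\|P')\le n\delta\cdot3600\lambda\,\Omega=15\,n\,\Omega,
$$
which gives (4).

Now let $w=w'$ and $v\ge2K$. Interpolate $\xi^v$ in Newton form at the $2K$ points $u_c,u'_c\in[0,1]$, counted with multiplicity. The divided difference of order $d$ is at most $\binom vd$. The absolute values of the coefficients of the $d$-th Newton basis polynomial sum to at most $2^d$. Since $S_0$ and $S_1$ agree,
$$
|S_v-S'_v|\le2K(2v)^{2K-1}\epsilon_{2K-1}.
$$
Moreover $n(240\delta)^{v-1}\le240^{2K-2}N_{2K-1}(4/5)^{v-2K+1}$. The terms with $v<2K$ are bounded directly by the definition of $D$. Thus $n\Omega_0\le CD(\theta,\theta')$, with $C$ depending only on $K$. ∎

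## F The Consistency Threshold and the Examples

### F.1 Proof of Corollary 1

Suppose $N_m\to\infty$. When $\delta\le1/300$, apply Theorem 1. When $\delta>1/300$, replace each verdict independently, with a suitable probability, by a fresh $\mathrm{Bern}(q)$ variable. This produces model (1) with $\delta=1/300$, whose risk tends to zero.

Conversely, if $N_m$ is bounded along a subsequence, then $\delta\to0$ along it. Theorem 1 then bounds the risk away from zero. ∎

### F.2 Proof of Proposition 1(c)

A nontrivial vanishing signed sum of three masses is either a tie, for which $\ell(\chi)=0$, or the relation $a_3=a_1+a_2$. The latter is a resonance, because $a_3\log a_3>a_1\log a_1+a_2\log a_2$. By part (a), it remains to treat $a=(1,1,t)$ with $t>1$ and $t\ne2$.

If $t<2$, the walk $(1,-t,1,-1,t,-1)$ is fully alternating. Its realization has $x_3\ne y_3$, so it is a witness of order five.

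If $t>2$, a fully alternating walk would have to begin, up to sign, with $1,-t,t,-1$. Its fourth height would then be zero. So $m\le4$, and part (a) gives $m=4$. ∎

### F.3 Proof of Proposition 1(d)

*Uniqueness of realizations.* Let $\mathcal C$ be the convex cone of vectors $(B_1,\dots,B_{2K-1})$ with strictly alternating signs and $B_1>0$. Put $b_i:=B_i-B_{i-1}$, with $B_0=B_{2K}=0$. The proof of Lemma 3 gives a realization of every such vector. As in Appendix B.2, each realization has distinct nodes and a nonsingular Jacobian. By compactness and the implicit function theorem, the pairs $(B,z)$ form a finite covering of $\mathcal C$.

The moment equations say that $b_i=-\lambda/\Pi'(z_i)$ for some $\lambda>0$. By Lemma 2, every strictly increasing $z$ and every $\lambda>0$ give a vector $B\in\mathcal C$. The covering is therefore connected. Since $\mathcal C$ is convex, it has one sheet. So the realization is unique and depends continuously on $B$.

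*The profile.* For $t\in[0.2,0.24]$ and small $\eta>0$, take
$$
a=(\eta,\eta,t,t,1,1,T),\qquad T:=2-2t+\eta/2 .
$$
A signed sum of the five large masses has the form $it+j+lT$, with $|i|,|j|\le2$ and $|l|\le1$. It equals $\pm\eta/2$ for $(i,j,l)=\pm(2,-2,1)$. For every other nonzero triple its modulus is at least $0.03$. Adding a multiple of $\eta$ cannot make any of these sums vanish, so the profile is not resonant.

Consider a fully alternating walk. At least two of its four steps $\pm\eta$ are neither first nor last. Each such step must join the heights $\pm\eta/2$. So the large steps before it are, up to a common sign, exactly $t,t,-1,-1,T$.

These five steps are consecutive, and alternation forces the order $t,-1,T,-1,t$. They cannot be preceded by $-\eta$, since the height after the last positive step would then be negative. The same reasoning applies at the other end. Up to sign, the only fully alternating walk is therefore
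$$
(t,-1,T,-1,t,\ -\eta,\eta,-\eta,\eta,\ -t,1,-T,1,-t).
$$

Let $f_\eta(t)$ be the value of $\ell(x)-\ell(y)$ at its realization. It is continuous in $t$. By Lemma 2, any pair matching twelve moments either has $G\equiv0$ or comes from this realization by translation, scaling and interchange. In the first case $\ell(x)=\ell(y)$, by (6) and the absence of resonance. So the profile is degenerate whenever $f_\eta(t)=0$.

*A zero of $f_\eta$.* Let $\eta\to0$. The five middle heights tend to zero, and the other eight have nonzero limits. Any subsequential limit of $G$ has at most seven sign changes and is orthogonal to all polynomials of degree at most $11$. It vanishes by Lemma 2. Hence the total length of the five middle intervals tends to one, and (6) gives
$$
f_\eta(t)\to2t\log t+(2-2t)\log(2-2t).
$$
This limit exceeds $0.1$ at $t=0.2$ and is below $-0.04$ at $t=0.24$. For small $\eta$, the function $f_\eta$ therefore has a zero in $[0.2,0.24]$. ∎
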